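# Nonconvex ADMM between Continuity and Smoothness: A Threshold at Hölder Exponent One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multi-block nonconvex composite problems, ADMM finds an $\epsilon$-critical point in $\mathcal O(\epsilon^{-2})$ iterations if the last block is smooth. Yuan (2025) gives the bound $\mathcal O(\epsilon^{-3})$ if its nonsmooth part is only convex and Lipschitz continuous. We ask how much regularity beyond continuity is needed to lower the exponent $3$. If this part also has a $\nu$-Hölder gradient, we prove that the optimal oracle complexity is
$$\Theta\big(\epsilon^{-\min\{3,\ 4/(1+\nu)\}}\big).$$
Differentiability therefore gives no gain until $\nu$ exceeds $1/3$. The upper bound is attained by a single-loop linearized ADMM with a very large extrapolation parameter (LE-ADMM). It improves the known exponent $\min\{3,1+1/\nu\}$ for every $\nu\in(1/3,1)$. The lower bound holds for all randomized algorithms, even those that know the last block and evaluate exact global proximal operators with arbitrary stepsizes.

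## 1 Introduction

We study the problem
$$\min_{x_1,\dots,x_n}\ F(x)\triangleq\sum_{i=1}^n[f_i(x_i)+h_i(x_i)]\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b.\tag{1}$$
The functions $f_i$ are smooth and $h_n$ is convex. The functions $h_1,\dots,h_{n-1}$ need only be proper and lower semicontinuous, so they may encode sparsity, rank or orthogonality constraints. Following Yuan (2025), we call $(x,z)$ an *$\epsilon$-critical point* if
$$\mathrm{Crit}(x,z)\triangleq\Big\|\sum_iA_ix_i-b\Big\|+\sum_i\mathrm{dist}\big(0,\nabla f_i(x_i)+\partial h_i(x_i)+A_i^{\mathsf T}z\big)\le\epsilon .$$

▶ **Nonconvex ADMM.** The classical theory takes $h_n=0$ and yields the order $\epsilon^{-2}$ (Li & Pong, 2015; Boţ et al., 2019). For Lipschitz $h_n$, the IPDS-ADMM of Yuan (2025) uses Moreau smoothing and has the order $\epsilon^{-3}$ of variable smoothing (Böhm & Wright, 2021). Lin et al. (2026) and Si et al. (2026) recover $\epsilon^{-2}$ for prox-regular or manifold constraints, under conditions on how the blocks meet. We impose no such conditions.

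▶ **Hölder Gradients.** Methods that use a $\nu$-Hölder gradient directly have order $\epsilon^{-(1+1/\nu)}$ (Ghadimi et al., 2019; Jiang et al., 2019). This improves on $\epsilon^{-3}$ only for $\nu>1/2$. The closest result to our upper bound is that of Li et al. (2022). They obtain $\epsilon^{-4\vartheta}$ for minimax problems whose dual has Kurdyka–Łojasiewicz exponent $\vartheta\ge1/2$, and $\vartheta=1/(1+\nu)$ gives our exponent. Their analysis needs a weakly convex primal problem, so it does not cover the functions $h_i$ allowed in (1).

▶ **Lower Bounds.** Bounds of order $\epsilon^{-2}$ are known for smooth problems (Carmon et al., 2020) and for affinely constrained problems with convex regularizers (Liu et al., 2025). They do not distinguish a Lipschitz last block from a smooth one.

**Table 1.** Exponent of $1/\epsilon$ when $h_n$ is convex and Lipschitz with a $\nu$-Hölder gradient.

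| Approach | General $\nu$ | $\nu=1/3$ | $\nu=1/2$ | $\nu=1$ |
|---|---|---|---|---|
| Smoothing | $3$ | $3$ | $3$ | $3$ |
| Gradient steps on $h_n$ | $1+1/\nu$ | $4$ | $3$ | $2$ |
| This work (optimal) | $\min\{3,4/(1+\nu)\}$ | $3$ | $8/3$ | $2$ |

▶ **Existing Challenges.** For the upper bound, the first $n-1$ blocks supply a descent inequality but no monotonicity. For the lower bound, a nonconvex proximal operator performs global minimization. One call with a large stepsize can skip to the end of a standard hard chain.

▶ **Our Contributions.** ***(i)*** We propose LE-ADMM (Section 3). ***(ii)*** We prove that it needs $\mathcal O(\epsilon^{-\min\{3,4/(1+\nu)\}})$ oracle calls (Section 4). ***(iii)*** We prove a matching lower bound for every $\nu\in[0,1)$, with no logarithmic gap at $\nu=1/3$ (Section 5).

▶ **Assumptions.**

**Assumption 1.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $A_n$ is surjective.

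**Assumption 1.2.** The function $h_n$ is convex and $C_h$-Lipschitz. For some $\nu\in[0,1]$, we have $\|w-w'\|\le H\|y-y'\|^\nu$ whenever $w\in\partial h_n(y)$ and $w'\in\partial h_n(y')$.

**Assumption 1.3.** A feasible $x^0$ is given with $F(x^0)<\infty$, and $F\ge F(x^0)-\Delta$ on the feasible set.

**Assumption 1.4.** The sets $\mathrm{Prox}_i(c;\lambda)\triangleq\arg\min_x h_i(x)+\frac1{2\lambda}\|x-c\|^2$ are nonempty. An *oracle call* at $(i,c,\lambda)$, with $\lambda>0$, returns $f_i(c)$, $\nabla f_i(c)$, $h_i(c)$ and $\mathrm{Prox}_i(c;\lambda)$. The data $A_i$ and $b$ are known.

**Remarks.** ***(i)*** For $\nu=0$, the Hölder condition holds with $H=2C_h$, which is the case of mere Lipschitz continuity. ***(ii)*** We do not require $f_n$ to be Lipschitz.

▶ **Notations.** The symbol $\partial$ denotes the limiting subdifferential, and $A_n^\dagger\triangleq A_n^{\mathsf T}(A_nA_n^{\mathsf T})^{-1}$. The Moreau envelope of $P$ is $\mathcal E_\lambda P(c)\triangleq\min_xP(x)+\frac1{2\lambda}\|x-c\|^2$, and $\mathcal E_0P\triangleq P$.

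## 2 Motivating Applications

▶ **Robust Sparse Regression.** Consider minimizing $\|y\|_p^p$ subject to $y=Gv-g$ and $\|v\|_0\le k$, where $1<p<2$. The first block is the indicator of a set that is not prox-regular, and the last block has $\nu=p-1$. For $p=3/2$, our bound is $\mathcal O(\epsilon^{-8/3})$ in place of $\mathcal O(\epsilon^{-3})$. Remark 4.5 covers the fact that this loss is not globally Lipschitz.

▶ **Soft Convex Constraints.** The loss $\mathrm{dist}(y,\mathcal C)^p$, for a closed convex set $\mathcal C$, also has $\nu=p-1$. It may be combined with hard rank or orthogonality constraints in the other blocks.

## 3 The Proposed LE-ADMM Algorithm

### 3.1 Quadratic Majorants

We use the inexact smoothness of Devolder et al. (2014).

**Definition 3.1.** A finite convex function $\varphi$ is *$(\beta,\delta)$-smooth* if $\varphi(y+d)\le\varphi(y)+\langle w,d\rangle+\frac\beta2\|d\|^2+\delta$ for all $y$, $d$ and $w\in\partial\varphi(y)$.

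**Lemma 3.2.** (Proof in Appendix A.1) **(a)** For $\delta>0$, the function $h_n$ is $(\beta,\delta)$-smooth whenever $\beta\ge H^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$. **(b)** For $\mu>0$, the function $\mathcal E_\mu h_n$ is $(1/\mu,0)$-smooth.

A gradient method builds a new majorant at each iteration and pays the error $\delta$ each time. Its progress per iteration is about $\epsilon^2/\beta$, so it needs $\delta\lesssim\epsilon^2/\beta$. The next lemma updates the old majorant and pays only $\delta/(1+\beta)$. This permits $\delta\approx\epsilon^2$.

**Lemma 3.3.** (Proof in Appendix A.2, Updating a Majorant) Let $\varphi$ be $(\beta,\delta)$-smooth, and suppose that $\varphi(u+d)\le\pi+\langle\bar w,d\rangle+\frac\beta2\|d\|^2$ for all $d$. If $w=\bar w+r\in\partial\varphi(u-r)$, then for all $d$,
$$\varphi(u+d)\le\pi+\frac{\delta-\frac12\|r\|^2}{1+\beta}+\langle w,d\rangle+\frac\beta2\|d\|^2 .$$

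One proximal step on $\varphi$ with stepsize $1$ produces such a pair $(w,r)$.

### 3.2 The Main Algorithm

Define $u(x)\triangleq x_n-A_n^\dagger(\sum_iA_ix_i-b)$, so that $(x_1,\dots,x_{n-1},u(x))$ is feasible. Let $K$ be the linear part of this affine map, and set
$$f(x)\triangleq\sum_{i<n}f_i(x_i)+f_n(u(x)),\qquad\mathsf L\triangleq(L+\beta)(1+\|K\|^2).$$

> **Algorithm 1: LE-ADMM.** Choose $\beta\ge1$ and $\mu\in[0,1]$. Set $u^0=x_n^0$ and $w^0=0$. For $t=0,1,\dots$:
>
> **S1)** Set $g^t=\nabla f(x^t)+K^{\mathsf T}w^t$.
>
> **S2)** Take $x_i^{t+1}\in\mathrm{Prox}_i\big(x_i^t-\frac{g_i^t}{2\mathsf L};\frac1{2\mathsf L}\big)$ for $i<n$, and $x_n^{t+1}=x_n^t-\frac{g_n^t}{2\mathsf L}$.
>
> **S3)** Set $u^{t+1}=u(x^{t+1})$ and $c^t=w^t+u^{t+1}+\beta(u^{t+1}-u^t)$.
>
> **S4)** Set $y^{t+1}=\mathrm{Prox}_n(c^t;1+\mu)$ and $w^{t+1}=(c^t-y^{t+1})/(1+\mu)$.
>
> **S5)** Output $\hat x^{t+1}=(x_1^{t+1},\dots,x_{n-1}^{t+1},y^{t+1})$ and $z^{t+1}=-(A_n^\dagger)^{\mathsf T}(\nabla f_n(u^{t+1})+w^{t+1})$.

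**Remark 3.4.** ***(i)*** For $\beta=1$ and $\mu=0$, this is the primal-dual form of linearized ADMM (Chambolle & Pock, 2011), with a gradient step on $f$. Larger extrapolation has been analyzed for convex problems by Banert et al. (2023). ***(ii)*** Lemma 3.3 averages quadratic majorants, much as Drusvyatskiy et al. (2018) average minorants. The scale $\delta\approx\epsilon^2$ is suggested by the theorem of Brøndsted & Rockafellar (1965).

### 3.3 Choosing the Parameters

For $\epsilon'\in(0,1]$, we take
$$\begin{aligned}\nu>\tfrac13:&\quad\mu=0,\quad\delta=\epsilon'^2,\quad\beta=\max\{1,\ H^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}\};\\ \nu\le\tfrac13:&\quad\mu=\epsilon',\quad\delta=0,\quad\beta=1/\mu.\end{aligned}\tag{2}$$
In both cases $\varphi\triangleq\mathcal E_\mu h_n$ is $(\beta,\delta)$-smooth.

## 4 Iteration Complexity

Define $r^{t+1}\triangleq w^{t+1}-w^t-\beta(u^{t+1}-u^t)$. We record the height of the current majorant by $\pi^0\triangleq\varphi(u^0)+C_h^2/(2\beta)$ and
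$$\pi^{t+1}\triangleq\pi^t+\langle w^t,u^{t+1}-u^t\rangle+\tfrac\beta2\|u^{t+1}-u^t\|^2+\frac{\delta-\frac12\|r^{t+1}\|^2}{1+\beta}.$$
The potential is $\Theta^t\triangleq f(x^t)+\sum_{i<n}h_i(x_i^t)+\pi^t$. Below, $C$ denotes constants that depend only on $n,L,C_h,\Delta,\|K\|$ and $\|A_n\|$.

**Lemma 4.1.** (Proof in Appendix A.3, Sufficient Decrease) For all $t\ge0$:

**(a)** $\Theta^0-\Theta^t\le\Delta+C_h^2$.

**(b)** $\Theta^{t+1}-\Theta^t\le-\frac{\mathsf L}2\|x^{t+1}-x^t\|^2+\frac1{1+\beta}\big(\delta-\frac12\|r^{t+1}\|^2\big)$.

**Lemma 4.2.** (Proof in Appendix A.4) We have $\mathrm{Crit}(\hat x^{t+1},z^{t+1})\le C(\mathsf L\|x^{t+1}-x^t\|+\|r^{t+1}\|+\mu)$.

**Theorem 4.3.** (Proof in Appendix A.5) Under Assumptions 1.1–1.4 and the choice (2),
$$\frac1T\sum_{t=1}^T\mathrm{Crit}(\hat x^t,z^t)^2\le C\Big(\frac\beta T+\delta+\mu^2\Big).$$

Taking $T=\lceil\beta/\epsilon'^2\rceil$, with $\epsilon'$ a small constant multiple of $\epsilon$, gives the upper bound.

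**Corollary 4.4.** LE-ADMM produces an $\epsilon$-critical point within $\mathcal O(\epsilon^{-\min\{3,4/(1+\nu)\}})$ oracle calls.

**Remark 4.5.** When $\mu=0$, Lipschitz continuity of $h_n$ is used only for the first majorant. It can be dropped by starting from $w^0=\nabla h_n(u^0)$ and $\pi^0=h_n(u^0)+\delta$.

## 5 A Matching Lower Bound

We use two blocks:
$$\min\ h_1(\mathbf x_1)+h_2(\mathbf x_2)\quad\text{s.t.}\quad\mathbf x_1-\mathbf x_2=0.\tag{3}$$
The function $h_1$ is a minimum of finitely many quadratics, called *pieces*. All $\epsilon$-critical points lie at the end of a long hidden path. A call with a small stepsize reveals at most one new segment of this path. A call with a larger stepsize lands on a decoy piece, which reveals no more and is never critical. The main task is to find an $h_2$ with a Hölder gradient that permits such decoys.

The notation of this section is independent of Sections 3 and 4. Until Theorem 5.6, fix $\nu\in[1/3,1)$ and let $q\triangleq1+1/\nu\in(2,4]$. Let $\Lambda$ be the largest integer such that
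$$B\triangleq1000(\Lambda+1)\le\epsilon^{-2(1-\nu)/(1+\nu)}.$$
We take $\epsilon\le1/15$ small enough that $\Lambda\ge1$. Then
$$s\triangleq\epsilon B\le1,\qquad B^{q/2}\le\epsilon^{2-q}.\tag{4}$$

### 5.1 The Convex Block

A *state* is a pair $a=(k,\sigma)$, with a time $k\in\mathbb Z_B$ and signs $\sigma\in\{\pm1\}^{\mathbb Z_B}$. Coordinate $j$ has the *age* $\alpha_j\in\{\frac1B,\frac2B,\dots,1\}$ determined by $\alpha_j\equiv(k-j)/B\pmod1$. The two *successors* $a^\pm$ are obtained by resetting $\sigma_k$ to $\pm1$ and advancing the time to $k+1$.

Let $W$ be the $1$-periodic extension of $\alpha(1-\alpha)$ from $[0,1]$. Set
$$\Phi(\tau)\triangleq\frac1B\sum_{j=1}^B\Big(1-\frac jB\Big)W\Big(\frac jB+\tau\Big),\qquad\kappa\triangleq B\big(\Phi(1/B)-\Phi(0)\big).$$
Since $W$ is $1$-Lipschitz, $|\kappa|\le1$. In the real Euclidean space $\mathbb R^B\times\mathbb C$, define
$$X_a\triangleq s\left(\Big(\frac{\sigma_j\alpha_j(1-\alpha_j)}{\sqrt B}\Big)_j,\ e^{2\pi\mathrm ik/B}\right),\qquad Z_a\triangleq s\left(\Big(\frac{\sigma_j(1-\alpha_j)}{\sqrt B}\Big)_j,\ \Big(1-\frac{\mathrm i\kappa}{2\pi}\Big)e^{2\pi\mathrm ik/B}\right).$$

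**Lemma 5.1.** (Proof in Appendix B.1) For all states $a$ and $a'$,
$$D(a,a')\triangleq\langle Z_a,X_a-X_{a'}\rangle\ge18^{-q/2}\|Z_a-Z_{a'}\|^q .$$

**Lemma 5.2.** (Proof in Appendix B.2) There is a differentiable convex function $g$ with $g(X_a)=0$ and $\nabla g(X_a)=Z_a$ for all $a$. The Lipschitz constant of $g$ and the $\nu$-Hölder constant of $\nabla g$ are bounded by absolute constants.

These data explain the threshold. Under random successors, $Z_a$ moves like a random walk, so it travels about $s\sqrt\tau$ in $\tau B$ steps. Meanwhile $D$ grows like $s^2\tau^2$. At unit scale, $D$ is thus of fourth order in the gradient difference, and $q=4$ means $\nu=1/3$.

Now let
$$Q_a(x)\triangleq\tfrac12\|x-X_a\|^2-\langle Z_a,x-X_a\rangle,\qquad\widehat Q_a(x)\triangleq Q_a(x)+\tfrac12\|x-X_a\|^2 .$$

**Lemma 5.3.** (Proof in Appendix B.3, Successors Are Preferred) For every state $a$, point $c$ and stepsize $\lambda\ge1/\Lambda$,
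$$\min_\pm\mathcal E_\lambda Q_{a^\pm}(c)\le\mathcal E_\lambda\widehat Q_a(c)-100\epsilon^2 .$$

### 5.2 The Nonconvex Block

Set
$$\ell\triangleq\epsilon/\Lambda,\quad\gamma\triangleq2\epsilon^2/\Lambda,\quad J\triangleq\lfloor\epsilon^{-2}/200\rfloor,\quad S\triangleq J(\Lambda+1),\quad I\triangleq48\Lambda J.$$
Note that $\gamma I\le0.48$.

Given orthonormal vectors $e_1,\dots,e_S\in\mathbb R^d$, we build a path $0=p_0,p_1,\dots,p_I$ with steps of length $\ell$. It has $S$ straight segments. The $k$-th segment has direction $e_k$ and ends at index $N_k$, with $N_0=0$. The segments form $J$ consecutive *levels*. Each level has $\Lambda$ segments of $16$ steps, followed by one segment of $32\Lambda$ steps.

Let $\varrho\triangleq\|p_I\|=\max_i\|p_i\|$. Fix a finite set $\mathcal N$ of unit vectors, independent of the $e_k$, with $\max_{\omega\in\mathcal N}\langle\omega,c\rangle\ge\|c\|/2$ for all $c\in\mathbb R^d$. For $v\in\mathbb R$, let
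$$V_0(v)\triangleq\tfrac12v^2,\qquad V_\pm(v)\triangleq\tfrac12(v\mp4)^2-3.$$
Let $\psi$ be the $C^1$ function that equals $\frac32v^2$ on $[-2,2]$ and is affine on either side.

The variable is $\mathbf x=(x,v,u)\in\mathbb R^{B+2}\times\mathbb R\times\mathbb R^d$. We set $h_2(\mathbf x)\triangleq g(x)+\psi(v)$. We let $h_1$ be the minimum of the following pieces, over all states $a$, indices $0\le i\le I$, labels $\star\in\{0,+,-\}$ and vectors $\omega\in\mathcal N$:
$$\begin{aligned}
\text{path piece:}\quad&\widehat Q_a(x)+V_0(v)+\tfrac\Lambda2\|u-p_i\|^2-\gamma i-3\epsilon^2,\\
\text{small decoy:}\quad&Q_a(x)+V_0(v)+\tfrac\Lambda2\|u-p_i\|^2-96\epsilon^2\lfloor i/(48\Lambda)\rfloor,\\
\text{large decoy:}\quad&Q_a(x)+V_\pm(v)+\tfrac\Lambda2\|u-p_i\|^2+\gamma i,\\
\text{remote piece:}\quad&Q_a(x)+V_\star(v)+\tfrac\Lambda2\|u-4\varrho\omega\|^2+\Lambda(4\varrho+1)^2 .
\end{aligned}$$
A piece $P$ is *selected* at $(\mathbf c,\lambda)$ if it minimizes $\mathcal E_\lambda P(\mathbf c)$ among all pieces. For $\lambda=0$, this means that $P$ is active at $\mathbf c$.

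**Lemma 5.4.** (Proof in Appendix B.4, Location of Critical Points) If $(\mathbf x_1,\mathbf x_2,z)$ is $\epsilon$-critical for (3), then a path piece with index $i=I$ is active at $\mathbf x_1$.

**Lemma 5.5.** (Proof in Appendix B.5, One Segment per Call) There is $\eta>0$, depending only on $\epsilon$ and $\nu$, with the following property. Let $0\le k<S$, and let $\mathbf c=(c_x,c_v,c_u)$ satisfy $|\langle c_u,e_j\rangle|\le\eta\|c_u\|$ for all $j>k$. Then, for every $\lambda\ge0$, each selected piece is remote or has index $i\le N_{k+1}$.

### 5.3 The Complexity Bound

**Theorem 5.6.** (Proof in Appendix B.6) Fix $\nu\in[0,1)$ and $C_h,H,\Delta>0$. There is $c_0>0$ such that, for every sufficiently small $\epsilon$, there exist a function $h_2$, a starting point and a distribution over functions $h_1$ with these properties.

**(a)** Every resulting Problem (3) satisfies Assumptions 1.1–1.4.

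**(b)** Any randomized algorithm that knows $h_2$ and makes at most $c_0\epsilon^{-\min\{3,4/(1+\nu)\}}$ oracle calls returns an $\epsilon$-critical point with probability at most $1/3$.

**Remark 5.7.** ***(i)*** For $\nu=1$, the matching bound $\Omega(\epsilon^{-2})$ follows from Carmon et al. (2020), already with $h_1=h_2=0$. ***(ii)*** Both blocks of our instances are bounded below, so the instances also belong to the class of Yuan (2025). The exponent $3$ in that paper cannot be improved, even if $h_n$ has a $\frac13$-Hölder gradient.

## 6 Conclusions

We have determined how the oracle complexity of Problem (1) depends on the Hölder exponent of $\nabla h_n$. Moreau smoothing is optimal for $\nu\le1/3$, and large extrapolation is optimal for $\nu>1/3$.

The lower bound concerns limiting subgradients, and its dimension grows as $\epsilon\to0$. It does not exclude faster rates in a fixed dimension or for a particular regularizer. LE-ADMM uses the pseudoinverse of $A_n$, and we have not tested it numerically.

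# Appendix

Appendix A proves the upper bound, and Appendix B proves the lower bound.

## A Proofs for Sections 3 and 4

We use standard facts about $\varphi=\mathcal E_\mu h_n$. It is convex and $C_h$-Lipschitz, and $0\le h_n-\varphi\le\mu C_h^2/2$. If $w\in\partial h_n(y)$, then $w\in\partial\varphi(y+\mu w)$. For $\mu>0$, its gradient is $(1/\mu)$-Lipschitz.

### A.1 Proof of Lemma 3.2

**Part (a).** Integration along a segment gives $h_n(y+d)-h_n(y)-\langle w,d\rangle\le\frac H{1+\nu}\|d\|^{1+\nu}$. This settles $\nu=1$. For $\nu<1$, the maximum of $\frac H{1+\nu}r^{1+\nu}-\frac\beta2r^2$ over $r\ge0$ is attained at $r^{1-\nu}=H/\beta$. It is at most $\frac12H^{2/(1-\nu)}\beta^{-(1+\nu)/(1-\nu)}\le\delta$.

**Part (b).** This is the descent lemma for $\mathcal E_\mu h_n$. ∎

### A.2 Proof of Lemma 3.3

Write $R(d)\triangleq\langle w,d\rangle+\frac\beta2\|d\|^2$. Then
$$\begin{aligned}(1+\beta)\varphi(u+d)&\overset{①}\le\beta\,\varphi(u+d+r/\beta)+\varphi(u-r+d)\\&\overset{②}\le\beta\pi+\langle\bar w,r\rangle+\tfrac12\|r\|^2+\varphi(u-r)+\delta+(1+\beta)R(d)\\&\overset{③}\le(1+\beta)\pi+\delta-\tfrac12\|r\|^2+(1+\beta)R(d).\end{aligned}$$
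Step ① is convexity. Step ② applies the given majorant to the first term and Definition 3.1 at $u-r$ to the second. Step ③ uses $\varphi(u-r)+\langle\bar w+r,r\rangle\le\varphi(u)\le\pi$. ∎

### A.3 Proof of Lemma 4.1

**Part (a).** We show by induction that
$$\varphi(u^t+d)\le\pi^t+\langle w^t,d\rangle+\tfrac\beta2\|d\|^2\quad\text{for all }d.\tag{5}$$
For $t=0$, this follows from $C_h\|d\|\le C_h^2/(2\beta)+\frac\beta2\|d\|^2$.

Assume (5), and expand its right side around $u^{t+1}$. Its slope there is $\bar w=w^t+\beta(u^{t+1}-u^t)$, so $w^{t+1}=\bar w+r^{t+1}$. Steps S3 and S4 give
$$w^{t+1}\in\partial h_n(y^{t+1}),\qquad u^{t+1}-r^{t+1}=y^{t+1}+\mu w^{t+1}.\tag{6}$$
Hence $w^{t+1}\in\partial\varphi(u^{t+1}-r^{t+1})$, and Lemma 3.3 gives (5) at $t+1$.

Taking $d=0$ in (5) yields $\Theta^t\ge F(x_1^t,\dots,x_{n-1}^t,u^t)-\mu C_h^2/2$. This point is feasible. Since $\Theta^0\le F(x^0)+C_h^2/(2\beta)$, $\beta\ge1$ and $\mu\le1$, the claim follows.

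**Part (b).** Let $d=x^{t+1}-x^t$, so that $u^{t+1}-u^t=Kd$. Step S2 and the $L(1+\|K\|^2)$-smoothness of $f$ give
$$\sum_{i<n}h_i(x_i^{t+1})+\langle g^t,d\rangle+\mathsf L\|d\|^2\le\sum_{i<n}h_i(x_i^t),$$
$$f(x^{t+1})+\langle w^t,Kd\rangle+\tfrac\beta2\|Kd\|^2\le f(x^t)+\langle g^t,d\rangle+\tfrac{\mathsf L}2\|d\|^2 .$$
Add these inequalities and use the definition of $\pi^{t+1}$. ∎

### A.4 Proof of Lemma 4.2

Let $d=x^{t+1}-x^t$. By S2, the $i$-th block of $-g^t-2\mathsf Ld$ lies in $\partial h_i(x_i^{t+1})$ for $i<n$, and its last block is zero. Put
$$e\triangleq\nabla f(x^{t+1})+K^{\mathsf T}w^{t+1}-g^t-2\mathsf Ld .$$
Since $w^{t+1}-w^t=\beta Kd+r^{t+1}$, we have $\|e\|\le3\mathsf L\|d\|+\|K\|\|r^{t+1}\|$.

The blocks of $K$ are $-A_n^\dagger A_i$ for $i<n$, and $\mathrm{Id}-A_n^\dagger A_n$ for $i=n$. By S5,
$$e_i\in\nabla f_i(x_i^{t+1})+\partial h_i(x_i^{t+1})+A_i^{\mathsf T}z^{t+1}\quad(i<n),\qquad e_n=\nabla f_n(u^{t+1})+w^{t+1}+A_n^{\mathsf T}z^{t+1}.$$
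Using $w^{t+1}\in\partial h_n(y^{t+1})$, we obtain
$$\mathrm{Crit}(\hat x^{t+1},z^{t+1})\le\sqrt n\,\|e\|+(\|A_n\|+L)\|u^{t+1}-y^{t+1}\|.$$
By (6), the last norm is at most $\|r^{t+1}\|+\mu C_h$. ∎

### A.5 Proof of Theorem 4.3

Sum Lemma 4.1(b) over $t<T$, apply Lemma 4.1(a), and multiply by $1+\beta$. Since $\mathsf L\le C(1+\beta)$, this gives
$$\sum_{t<T}\big(\mathsf L^2\|x^{t+1}-x^t\|^2+\|r^{t+1}\|^2\big)\le C(\beta+T\delta).$$
Now square the bound of Lemma 4.2 and average. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Let $a'=(k',\sigma')$ have ages $\alpha'_j$. Choose $\tau\in[-\frac12,\frac12]$ with $\tau\equiv(k'-k)/B\pmod 1$. Set $\chi_j\triangleq(1-\alpha_j)(1-\alpha_j')$ if $\sigma_j\ne\sigma'_j$, and $\chi_j\triangleq0$ otherwise. Let $\chi\triangleq\frac1B\sum_j\chi_j$ and $\rho\triangleq\max\{|\tau|,\chi\}$.

**Part (a): bounding $D$ from below.** Direct expansion gives
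$$\frac{D(a,a')}{s^2}=\Big[\Phi(0)-\Phi(\tau)+\frac\kappa{2\pi}\sin2\pi\tau+1-\cos2\pi\tau\Big]+\frac2B\sum_j\chi_j\alpha_j'.\tag{7}$$
On the grid $\mathbb Z/B$, the second difference of $W$ is $-2/B^2$, with an additional $2/B$ at integers. The second differences of $\Phi$ on this grid are therefore at most $2/B^2$ in absolute value. Summing twice gives $|\Phi(\tau)-\Phi(0)-\kappa\tau|\le2\tau^2$.

For $|\tau|\le\frac12$, we also have $|\tau-\frac1{2\pi}\sin2\pi\tau|\le4\tau^2$ and $1-\cos2\pi\tau\ge8\tau^2$. So the bracket in (7) is at least $2\tau^2$. Since $\tau\in\mathbb Z/B$, it is at least $\max\{\tau^2,|\tau|/B\}$.

The ages $\alpha'_j$ run through $\frac1B,\dots,1$, and $0\le\chi_j\le1$. The last sum in (7) is smallest when the mass is placed on the smallest ages, so
$$\frac1B\sum_j\chi_j\alpha'_j\ge\int_0^\chi\alpha\,d\alpha=\frac{\chi^2}2.$$
The left side is also at least $\chi/B$. Consequently
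$$D(a,a')\ge s^2\max\{\rho^2,\rho/B\}\ge s^2\rho^{q/2}B^{q/2-2}.\tag{8}$$
The last step takes the geometric mean with weights $q/2-1$ and $2-q/2$.

**Part (b): bounding $\|Z_a-Z_{a'}\|$.** For $|\tau|B$ coordinates we have $|\alpha_j-\alpha'_j|=1-|\tau|$. For the others, this difference is $|\tau|$. Hence
$$\frac{\|Z_a-Z_{a'}\|^2}{s^2}=|\tau|(1-|\tau|)+4\chi+4\Big(1+\frac{\kappa^2}{4\pi^2}\Big)\sin^2\pi\tau\le14|\tau|+4\chi\le18\rho .$$
Insert this into (8). The claim follows because $s^{2-q}B^{q/2-2}=\epsilon^{2-q}B^{-q/2}\ge1$ by (4). ∎

### B.2 Proof of Lemma 5.2

We use the convex-envelope construction of Azagra et al. (2018), with a Lipschitz kernel. Let $\Omega(x)\triangleq18\int_0^{\|x\|}\min\{r,1\}^\nu dr$. Its gradient is bounded by $18$ and is $\nu$-Hölder with an absolute constant. So, for an absolute constant $c_1$,
$$\Omega(x+y)+\Omega(x-y)-2\Omega(x)\le c_1\|y\|^{1+\nu}.\tag{9}$$
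For $\|z\|\le18$, its conjugate is $\Omega^*(z)=18^{1-q}\|z\|^q/q\le18^{-q/2}\|z\|^q$.

Define
$$l_a(x)\triangleq\langle Z_a,x-X_a\rangle,\qquad m(x)\triangleq\min_a[l_a(x)+\Omega(x-X_a)].$$
Since $\|Z_a\|\le2$, Lemma 5.1 gives
$$\sup_x[l_a(x)-l_{a'}(x)-\Omega(x-X_{a'})]=\Omega^*(Z_a-Z_{a'})-D(a,a')\le0 .$$
The convex envelope $g$ of $m$ therefore satisfies $l_a\le g\le m$ for every $a$. It follows that $g(X_a)=0$ and $Z_a\in\partial g(X_a)$.

The function $m$ is $20$-Lipschitz and satisfies (9). Both properties pass to $g$, by translating all points of a convex combination by $\pm y$. For $z\in\partial g(x)$, we combine (9) with $g(x-y)\ge g(x)-\langle z,y\rangle$ to get
$$0\le g(x+y)-g(x)-\langle z,y\rangle\le c_1\|y\|^{1+\nu}.$$
So $g$ is differentiable. Finally, let $\|y\|=\|x'-x\|=r$. By convexity,
$$\langle\nabla g(x')-\nabla g(x),y\rangle\le g(x'+y)-g(x)-\langle\nabla g(x),x'+y-x\rangle\le4c_1r^{1+\nu}.$$
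Maximizing over $y$ shows that $\nabla g$ is $\nu$-Hölder with constant $4c_1$. ∎

### B.3 Proof of Lemma 5.3

Write $\xi^\pm\triangleq X_{a^\pm}-X_a$ and $\zeta^\pm\triangleq Z_{a^\pm}-Z_a$. Coordinate $k$ of both $X_a$ and $Z_a$ is zero, and every other age increases by $1/B$. Using $s=\epsilon B$ and $2+4\pi^2\le6.5^2$, we have:

- $\|\xi^\pm\|\le6.5\epsilon$.
- The part of $\zeta^\pm$ outside coordinate $k$ has norm at most $6.5\epsilon$.
- $\zeta_k^\pm=\pm\epsilon\sqrt B(1-1/B)$ and $\xi_k^\pm=\zeta_k^\pm/B$.

In particular, $\langle\zeta^\pm,\xi^\pm\rangle\le43.25\epsilon^2$, and the average of the two vectors $\xi^\pm+\zeta^\pm$ has norm at most $13\epsilon$.

Expanding the quadratics gives
$$Q_{a^\pm}(x)-Q_a(x)=\tfrac12\|\xi^\pm\|^2+\langle\zeta^\pm,\xi^\pm\rangle-D(a,a^\pm)-\langle\xi^\pm+\zeta^\pm,x-X_a\rangle .$$
Let $\bar Q\triangleq\frac12(Q_{a^+}+Q_{a^-})$. Since $D\ge0$,
$$\bar Q(x)\le Q_a(x)+65\epsilon^2+13\epsilon\|x-X_a\|\le\widehat Q_a(x)+150\epsilon^2.\tag{10}$$

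Up to constants, $Q_{a^\pm}(x)=\frac12\|x-M^\pm\|^2$ with $M^\pm=X_{a^\pm}+Z_{a^\pm}$. The envelope of $\frac12\|\cdot-M\|^2$ is $\|\cdot-M\|^2/(2(1+\lambda))$. Therefore
$$\tfrac12(\mathcal E_\lambda Q_{a^+}+\mathcal E_\lambda Q_{a^-})=\mathcal E_\lambda\bar Q-\frac\lambda{2(1+\lambda)}\cdot\frac{\|M^+-M^-\|^2}4\overset{①}\le\mathcal E_\lambda\bar Q-250\epsilon^2 .$$
Step ① uses $\|M^+-M^-\|^2/4\ge\epsilon^2B/2$ and $\lambda/(1+\lambda)\ge1/(\Lambda+1)$. Combining this with (10) proves the lemma. ∎

### B.4 Proof of Lemma 5.4

Every limiting subgradient of a finite minimum of smooth functions is the gradient of an active one. So some piece $P$, active at $\mathbf x_1=(x,v,u)$, satisfies
$$\|\mathbf x_1-\mathbf x_2\|+\|\nabla P(\mathbf x_1)+\nabla h_2(\mathbf x_2)\|\le\epsilon.\tag{11}$$
In each case below, we find a piece that is strictly smaller at $\mathbf x_1$. This contradicts the activity of $P$.

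**Case 1: $P$ is remote.** The function $h_2$ does not depend on $u$, so (11) gives $\|u\|\le4\varrho+1$. The decoy with the same $Q_a$ and $V_\star$, and with index $0$, is smaller.

**Case 2: $P$ is a small decoy.** Let $x'$ be the first component of $\mathbf x_2$. By (11),
$$\|(x'-X_a)+(\nabla g(x')-\nabla g(X_a))\|\le\epsilon.$$
Monotonicity of $\nabla g$ gives $\|x'-X_a\|\le\epsilon$, so $\|x-X_a\|\le2\epsilon$. Also $\gamma i\ge96\epsilon^2\lfloor i/(48\Lambda)\rfloor$. The path piece $(a,i)$ is therefore smaller by at least $\epsilon^2$.

**Case 3: $P$ is a large decoy.** The function $V_\pm+\psi$ is minimized at $\pm1$, and the argument of Case 2 gives $|v\mp1|\le2\epsilon$. Then $V_\pm(v)-V_0(v)=5\mp4v\ge1-8\epsilon>0$. The small decoy $(a,i)$ is smaller.

**Case 4: $P$ is a path piece with $i<I$.** By (11), $\Lambda\|u-p_i\|\le\epsilon$. Passing to index $i+1$ changes the value by at most $\frac\Lambda2\ell^2+\epsilon\ell-\gamma<0$.

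Only a path piece with $i=I$ remains. ∎

### B.5 Proof of Lemma 5.5

Envelopes of pieces split over $x$, $v$ and $u$. The envelope of $\frac\Lambda2\|\cdot-p\|^2$ is $\frac\theta2\|\cdot-p\|^2$, where $\theta\triangleq(\lambda+1/\Lambda)^{-1}\le\Lambda$.

**Part (a): distant queries.** Every non-remote piece is at least $Q_a+V_\star+\frac\Lambda2\|u-p_i\|^2-1$, for its own $a$, $\star$ and $i$. Compare it with the remote piece $(a,\star,\omega)$, where $\langle\omega,c_u\rangle\ge\|c_u\|/2$. The remote envelope minus the non-remote envelope is at most
$$8\Lambda\varrho^2+\Lambda(4\varrho+1)^2+1-\varrho\,\theta\|c_u\| .$$
So there is $\Gamma$, independent of $d$ and of the $e_j$, such that only remote pieces are selected when $\theta\|c_u\|>\Gamma$. From now on assume $\theta\|c_u\|\le\Gamma$, and set $\eta\triangleq\ell/(9I\Gamma)$.

**Part (b): large stepsizes.** If $\lambda\ge1/\Lambda$, no path piece is selected. Indeed, its additive constant is at most $99\epsilon^2$ below that of a small decoy with the same index. By Lemma 5.3, one of the small decoys $(a^\pm,i)$ has a smaller envelope.

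If $\lambda\ge3$, no small decoy is selected. Indeed,
$$\min_\pm\mathcal E_\lambda V_\pm-\mathcal E_\lambda V_0\le\frac8{1+\lambda}-3\le-1,$$
while the additive constants of the two kinds of decoy differ by at most $2\gamma I<1$.

**Part (c): late indices.** Consider a non-remote piece with $i>N_{k+1}$ that Part (b) does not exclude. Compare it with the piece obtained by replacing $i$ with $N_k$.

Put $y\triangleq p_i-p_{N_k}$, which is orthogonal to $p_{N_k}$. Let $G$ be the additive constant at $i$ minus that at $N_k$. The envelope at $i$ minus the envelope at $N_k$ equals
$$\tfrac\theta2\|y\|^2+G-\theta\langle c_u,y\rangle,\qquad\text{where}\quad\theta|\langle c_u,y\rangle|\le\Gamma\eta I\ell=\ell^2/9 .$$
It suffices to show that $\frac\theta2\|y\|^2+G\ge\ell^2/8$.

- *Large decoy.* Here $G\ge\gamma\ge\ell^2$.
- *Small decoy.* Here $\lambda<3$, so $\theta\ge1/4$. If no level ends in $(N_k,i]$, then $G=0$ and $\|y\|\ge\ell$. Otherwise, each level ending there contributes $-96\epsilon^2$ to $G$. Its last segment lies entirely between $N_k$ and $i$, and contributes at least $(32\epsilon)^2/8=128\epsilon^2$ to $\frac\theta2\|y\|^2$.
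- *Path piece.* Here $\lambda<1/\Lambda$, so $\theta\ge\Lambda/2$. A run of $j$ steps within one segment contributes at least $(j^2/4-2j)\epsilon^2/\Lambda$. This is at least $32\epsilon^2/\Lambda$ for a complete segment, and at least $-4\epsilon^2/\Lambda$ for a partial one. There is at least one complete segment and at most one partial segment.

In every case the piece with index $i$ is not selected. ∎

### B.6 Proof of Theorem 5.6

First let $\nu\in[1/3,1)$.

**Part (a).** By Lemma 5.2, $h_2$ satisfies Assumption 1.2 with absolute constants. We have $Q_a+g\ge0$ and $V_\star+\psi\ge0$, so $h_1+h_2\ge-1$ pointwise. At the starting point $\mathbf x_1=\mathbf x_2=(X_a,0,0)$, for a fixed state $a$, the objective is at most $0$. Thus Assumption 1.3 holds with gap $1$.

Assumption 1.1 is immediate. The function $h_1$ is continuous and bounded below, which gives Assumption 1.4. The function $h_2$ is also bounded below, because $g\ge l_a$ for all $a$ and the vectors $Z_a$ average to zero.

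**Part (b).** We use the random-rotation argument of Woodworth & Srebro (2016) and Carmon et al. (2020). Draw the orthonormal family $(e_1,\dots,e_S)$ uniformly. Fix the random seed of an algorithm that makes at most $S-2$ calls. Count its output $\mathbf x_1$ as one further query.

Consider a simulated run, in which query $t$ is answered using only the remote pieces and the pieces with $i\le N_t$. Its $t$-th query $\mathbf c^t$ depends only on $e_1,\dots,e_{t-1}$. Given these vectors, each $e_j$ with $j\ge t$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality,
$$\mathbb P\big(|\langle c_u^t,e_j\rangle|>\eta\|c_u^t\|\big)\le\frac1{\eta^2(d-S)} .$$
Take $d\ge S+3S^2/\eta^2$. With probability at least $2/3$, none of these events occurs for $t\le j\le S$.

The value and the proximal set of $h_1$ are determined by the selected pieces. On the event just described, Lemma 5.5 with $k=t-1$ shows, by induction on $t$, that the real and simulated runs coincide. It also shows that every non-remote piece active at the output has index at most $N_{S-1}<I$. By Lemma 5.4, the output is not $\epsilon$-critical. Averaging over the seed proves the bound, since
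$$S=J(\Lambda+1)=\Theta\big(\epsilon^{-2-2(1-\nu)/(1+\nu)}\big)=\Theta\big(\epsilon^{-4/(1+\nu)}\big).$$

**Remaining parameters.** For $\nu<1/3$, use the instances for $\nu=1/3$. A bounded $\frac13$-Hölder gradient is also $\nu$-Hölder.

To meet prescribed constants $C_h$, $H$ and $\Delta$, multiply both functions by a small constant $c_2\in(0,1]$. This only rescales the oracle's values and stepsizes. After its multiplier is divided by $c_2$, a $(c_2\epsilon)$-critical point of the scaled problem is $\epsilon$-critical for the original one. The order of the bound is therefore unchanged. ∎
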